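# Replica symmetry and the convergence of belief propagation in spin glasses on random regular hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study belief propagation (BP) for Ising spin glasses with $K$-spin couplings and $C$ couplings per spin, for every fixed $K\ge2$ and $C\ge3$ and every positive temperature. The couplings are i.i.d., bounded and nonconstant, with arbitrary bias, and the fields are i.i.d. and bounded. The system size tends to infinity before the number of updates. We prove that replica symmetry, meaning thermal concentration of the link overlap, holds if and only if BP converges to the exact link correlations from i.i.d. initial messages with some law that is insensitive to a typical single coupling. In that case every limiting law of the cavity fields is stationary and, unless it is the point mass at zero, satisfies the de Almeida–Thouless condition $\Lambda\le1$. From any stationary law other than that point mass, the squared change in the $t$th update has order $\Lambda^t$, $1/t$ or $1$ according as $\Lambda<1$, $\Lambda=1$ or $\Lambda>1$. For the biased $\pm J$ pair model we deduce replica symmetry breaking below the multicritical temperature, for biases up to and slightly beyond the multicritical one, in zero and small fields.

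---

Message passing algorithms and the cavity method for spin glasses rest on the same equations, so an instability of the algorithm should say something about equilibrium. Kabashima [1] developed this idea for belief propagation (BP). He argued that the replica symmetric (RS) solution is the macroscopically stationary state of BP, and that at infinite connectivity the microscopic instability of BP is the de Almeida–Thouless (AT) instability [2]. For finite connectivity he proposed the same correspondence and tested it numerically around the paramagnetic phase.

Much of this is now rigorous for the Sherrington–Kirkpatrick model. Bolthausen's iteration converges up to the AT line [3], it finds the true magnetizations under locally uniform overlap concentration [4], and the AT line is the boundary of the RS phase [5, 6]. At finite connectivity, RS thresholds have been characterized in models whose relevant BP solution is an explicit constant vector [7–9]. For general models, Coja-Oghlan and Perkins [10, 11] proved that under replica symmetry the exact cavity marginals approximately solve the BP equations. Their results leave open whether this solution is stable and whether iteration can reach it.

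This article answers both questions for the finite connectivity models of [1], apart from the stability of the exactly paramagnetic solution. We first determine how fast BP converges from a stationary law (Theorem 1). The main result, Theorem 2, shows that replica symmetry is equivalent to convergence of suitably initialized BP to the exact correlations, and that it forces the AT condition. The proof uses no interpolation bound, so it covers ferromagnetically biased couplings and odd $K$.

Fix $K\ge2$ and $C\ge3$. Give each of $N$ spins $C$ half-edges and each of $M=NC/K$ couplings $K$ half-edges, and match the two sets uniformly at random. Write $\mathcal L(a)$ for the neighbours of a coupling $a$ and $\mathcal M(l)$ for those of a spin $l$. The Gibbs measure on $\{\pm1\}^N$ is

$$\mu(S)=e^{-\Phi}\prod_l e^{h_lS_l}\prod_a(1+\theta_a\sigma_a),\qquad \sigma_a=\prod_{l\in\mathcal L(a)}S_l. \tag{1}$$

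Throughout, the $\theta_a=\tanh\beta J_a$ are i.i.d. and nonconstant, with $|\theta_a|\le\theta_*<1$. The $h_l$ are i.i.d. and bounded, and may vanish. Graph, couplings and fields are independent. The model of [1] has $h=0$ and $J_a=\pm J/\sqrt C$.

We write $\langle\cdot\rangle$ and $\mathrm{Cov}$ for averages and covariances under $\mu$. The letters $A,c$ denote positive constants independent of $N$ and $t$, and $\asymp$ means equality up to such factors.

In terms of cavity fields, the BP updates are

$$u_{al}^{t+1}=\operatorname{artanh}\Big(\theta_a\prod_{j\in\mathcal L(a)\setminus l}\tanh x^t_{ja}\Big),\qquad x^{t+1}_{la}=h_l+\sum_{b\in\mathcal M(l)\setminus a}u^{t+1}_{bl}. \tag{2}$$

The resulting estimates of $\langle S_l\rangle$ and $\langle\sigma_a\rangle$ are

$$m_l^t=\tanh\Big(h_l+\sum_{a\in\mathcal M(l)}u^t_{al}\Big),\qquad \gamma_a^t=\frac{\theta_a+p_a^t}{1+\theta_ap_a^t},\qquad p_a^t=\prod_{l\in\mathcal L(a)}\tanh x^t_{la}. \tag{3}$$

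All fields lie in $[-L,L]$, where $L=\|h\|_\infty+C\operatorname{artanh}\theta_*$. *Starting BP from a law* on this interval means drawing the $x^0_{la}$ independently from it.

We begin with the macroscopic dynamics. Let $T\pi$ be the law of the output of (2) when the incoming fields are i.i.d. with law $\pi$. The graph is locally a tree, so BP started from $\pi$ has limiting field distribution $T^t\pi$ at time $t$ [12]. Call $\pi$ *stationary* if $T\pi=\pi$. If $\pi\ne\delta_0$, then the message $u$ has positive mean conditional variance given its incoming fields, because $\theta$ is nonconstant.

In the tree on which a field is computed, each spin has $k=(C-1)(K-1)$ spins as children. Let $X_t$ be the field at the root when the $k^t$ spins of generation $t$ carry independent inputs with a stationary law $\pi$. The *disorder* of this tree consists of its couplings and the external fields in generations $0,\dots,t-1$.

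For the microscopic dynamics we need the response to one input. Let $f_t(x)$ be $X_t$ regarded as a function of one fixed input $x$, with $f_0(x)=x$.

**Lemma 1.** *There are random numbers $\varepsilon_t\ge0$, determined by $f_t$, such that on $[-L,L]$*

$$\kappa\varepsilon_t\le|f_t'|\le\varepsilon_t,\qquad |f_t''|\le2\varepsilon_t,\qquad \kappa=\operatorname{sech}^2 2L. \tag{4}$$

*The limit*

$$\Lambda(\pi)=\lim_{t\to\infty}\big(k^t\,\mathbb E f_t'(x)^2\big)^{1/t}$$

*exists and does not depend on $x$. It is jointly weakly continuous in $\pi$ and the laws of $\theta$ and $h$, for fixed bounds on these variables. With constants depending only on $L$,*

$$k^t\,\mathbb E\varepsilon_t^2\asymp\Lambda^t. \tag{5}$$

*Proof.* Put $g(\vartheta,x)=\operatorname{artanh}(\vartheta\tanh x)$. Then $f_t=\phi_1\circ\dots\circ\phi_t$, where $\phi_s(x)=y_s+g(\vartheta_s,x)$. Here $y_s$ is an external field plus $C-2$ messages, and $\vartheta_s$ is a coupling multiplied by $K-2$ factors $\tanh x_j$. All these variables are independent, and by stationarity their laws do not depend on $s$.

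Thus $f_t(x)$ is the effective field at one end of an Ising chain with field $x$ at the other end. Fixing the first spin to $\pm1$ and summing over the intermediate spins gives

$$f_t'(x)=\frac12\int_{\alpha_t^-}^{\alpha_t^+}\operatorname{sech}^2(x+\alpha)\,d\alpha,\qquad \alpha_1^\pm=\pm\operatorname{artanh}\vartheta_1,\qquad \alpha_s^\pm=g(\vartheta_s,y_s+\alpha_{s-1}^\pm). \tag{6}$$

This proves (4) with $\varepsilon_t=|\alpha_t^+-\alpha_t^-|/2$ and $\varepsilon_0=1$.

By the chain rule, $\kappa^2\varepsilon_s\tilde\varepsilon_t\le\varepsilon_{s+t}\le\kappa^{-1}\varepsilon_s\tilde\varepsilon_t$, where $\tilde\varepsilon_t$ is a copy of $\varepsilon_t$ independent of $\varepsilon_s$. So $\lambda_t=k^t\mathbb E\varepsilon_t^2$ is multiplicative up to constant factors, and Fekete's lemma gives the limit and (5). Finally, $\Lambda$ is the uniform limit of the continuous functions $\lambda_t^{1/t}$. ∎

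The inequality $\Lambda\le1$ is the form of the AT condition used in the cavity method [13, 14]. For $K=2$, $h=0$ and $\pi=\delta_0$ we have $\Lambda=(C-1)\mathbb E\theta^2$, as in [15] and Eq. (16) of [1]. For $\theta_*\le1/2$, the input of $\phi_s$ is $y_{s+1}+O(\theta_*)$, so the chain rule gives

$$\Lambda=e^{O(\theta_*)}(C-1)(K-1)\,\mathbb E\theta^2\;Q^{K-2}\int\operatorname{sech}^4x\,d\pi(x),\qquad Q=\int\tanh^2x\,d\pi(x).$$

This matches the infinite connectivity expression in Eq. (14) of [1], up to a factor $K-1$ that is absent there.

Following [1], we measure microscopic convergence by

$$D^t=\lim_{N\to\infty}\mathbb E\,\frac1N\sum_l(m_l^{t+1}-m_l^t)^2.$$

We also put $v_t=v_t(\pi)=\mathbb E\operatorname{Var}(X_t\mid\text{disorder})$. The property $v_t\to0$ is the *endogeny* of Aldous and Bandyopadhyay [16]. Warren [17] obtained a linearized criterion for it on finite state spaces by a spectral expansion, and we use an expansion of the same kind.

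**Theorem 1.** *Start BP from a stationary law $\pi\ne\delta_0$, and let $\Lambda=\Lambda(\pi)$. For $t\ge1$,*

$$D^t\asymp v_t\asymp\begin{cases}\Lambda^t,&\Lambda<1,\\ 1/t,&\Lambda=1,\\ 1,&\Lambda>1.\end{cases}$$

*The constants may depend on $\pi$ and on the model.*

We recall the Hoeffding decomposition [18]. A square integrable function $X$ of independent variables is an orthogonal sum $\sum_UX_U$, where $X_U$ depends only on the variables in $U$ and has mean zero in each of them. Put $w_U=\mathbb EX_U^2$, and let $\nabla_BX$ be the change in $X$ when the variables in $B$ are redrawn. For disjoint $B$ and $B'$,

$$\sum_{U\text{ meets }B}w_U=\tfrac12\mathbb E(\nabla_BX)^2,\qquad \sum_{U\text{ meets }B\text{ and }B'}w_U=\tfrac14\mathbb E(\nabla_B\nabla_{B'}X)^2. \tag{7}$$

*Proof of Theorem 1.* On the tree, $u^t_{al}$ and $u^{t+1}_{al}$ are the same function of two independent sets of inputs with law $\pi$. Their differences are centred and independent for different $a\in\mathcal M(l)$, and each has second moment $2v_t/(C-1)$. Hence $D^t\asymp v_t$. By stationarity, $v_{t+1}$ is obtained from $v_t$ by conditioning on more variables, so $v_t$ is nonincreasing. Also $v_0>0$ and $\Lambda>0$, since $\pi\ne\delta_0$.

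For later use we allow side information. Attach a variable $Z$ to each input $x$, so that the pairs $(x,Z)$ are i.i.d. and independent of the disorder. Let $v_t^Z$ be the mean variance of $X_t$ given the disorder and all the $Z$'s, and assume $v_0^Z>0$. Constant $Z$ gives $v_t$.

Conditionally on the disorder and the $Z$'s, decompose $X_t$ as a function of the inputs, and let $w_U$ be the averaged weights. Let $n_s(U)$ be the number of ancestors of $U$ in generation $s$, with $n_t(U)=|U|$. The field at a spin of generation $s$ reaches the root through an independent copy of $f_s$. So (4), (5) and (7) give

$$I_s:=\sum_Uw_U\,n_s(U)\asymp\Lambda^sv^Z_{t-s}. \tag{8}$$

In particular $v_t^Z=I_0\le I_t\le A\Lambda^t$.

Now take distinct inputs $i,i'$ whose last common spin ancestor is in generation $s$. They descend from distinct children of that ancestor. By (4) and the smoothness of (2),

$$|\nabla_i\nabla_{i'}X_t|\le A\,\varepsilon_s\,\varepsilon'_{t-s-1}\,\varepsilon''_{t-s-1},$$

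where the three factors belong to the three parts of the connecting tree and are independent. There are at most $k^{2t-s}$ such pairs. Adding the diagonal terms, we obtain

$$\sum_Uw_U|U|^2\le A\sum_{s=0}^t\Lambda^{2t-s}.$$

Cauchy–Schwarz gives $I_t^2\le v_t^Z\sum_Uw_U|U|^2$, and therefore

$$v_t^Z\ge c\Big(\sum_{s=0}^t\Lambda^{-s}\Big)^{-1}. \tag{9}$$

Since $v_t\le L^2$, only the upper bound at $\Lambda=1$ remains.

Take $Z$ constant and fix a spin in generation $s$, where $2\le s<t$. Write its field as $y+u_1+u_2$, where $u_1,u_2$ come from two couplings below it. Let $B_j$ be the set of inputs below the $j$th of these couplings. Redrawing $B_j$ changes $u_j$ to $u_j'$.

By (6), $\nabla_{B_1}\nabla_{B_2}X_t$ is half the integral of $(\operatorname{sech}^2)'(y+p+q+\alpha)$ over the box with sides $[u_1,u_1']$, $[u_2,u_2']$ and $[\alpha_s^-,\alpha_s^+]$. At the centre of the box the argument is

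$$z=y+\tfrac12(u_1+u_1'+u_2+u_2'+\alpha_s^++\alpha_s^-).$$

A sum of independent centred uniform variables is symmetric and unimodal. Its law is therefore a mixture of uniform laws on intervals $[-r,r]$. The average of $(\operatorname{sech}^2)'$ over $[z-r,z+r]$ equals

$$-\frac{\sinh2z\,\sinh2r}{2r\cosh^2(z+r)\cosh^2(z-r)}.$$

Its sign does not depend on $r$, and both $z$ and $r$ are bounded. Hence

$$|\nabla_{B_1}\nabla_{B_2}X_t|\ge c\,\varepsilon_s\,|u_1-u_1'|\,|u_2-u_2'|\,|z|.$$

By (6), $\varepsilon_s\ge c|\vartheta_s|\varepsilon_{s-1}$, and $z$ is a monotone function of $y_s$ whose slope has modulus at least $c|\vartheta_s|$. The variable $y_s$ has positive variance, because $C\ge3$. It is independent of $\vartheta_s$, of $\alpha^\pm_{s-1}$ and of $y,u_j,u_j'$. Integrating over $y_s$ first gives

$$\mathbb E(\nabla_{B_1}\nabla_{B_2}X_t)^2\ge c\,\mathbb E\varepsilon_{s-1}^2\;\mathbb E\vartheta_s^4\;v_{t-s}^2.$$

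If $U$ meets both $B_1$ and $B_2$, the chosen spin contributes at least one to $n_{s+1}(U)-n_s(U)$. Summing over generation $s$ shows that $I_{s+1}-I_s\ge cv_{t-s}^2$ when $\Lambda=1$.

Apply this in the tree of depth $2t$ and sum over $2\le s<t$. By (8) and monotonicity, $(t-2)v_{2t}^2\le Av_t$. The numbers $b_j=2^jv_{2^j}$ thus satisfy $b_{j+1}^2\le Ab_j$ for $j\ge2$, so they are bounded. Monotonicity now gives $v_t\le A/t$. ∎

We next turn to equilibrium. We say that *replica symmetry* holds along a sequence of sizes if

$$\chi_N:=\frac1{M^2}\sum_{a,b}\mathbb E\operatorname{Cov}(\sigma_a,\sigma_b)^2\longrightarrow0. \tag{10}$$

The mean thermal variance of the link overlap $M^{-1}\sum_a\sigma_a^1\sigma_a^2$ of two replicas lies between $\chi_N$ and $\chi_N+2\sqrt{\chi_N}$, so (10) says that it vanishes. This definition allows two states related by a global spin flip that preserves every $\sigma_a$. We will see that it is implied by the condition used in [10, 11],

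$$\frac1{N^2}\sum_{l,j}\mathbb E\operatorname{Cov}(S_l,S_j)^2\longrightarrow0. \tag{11}$$

To select a state we use pinning [11, 19]. Given an integer $r$, choose $n$ uniformly in $\{1,\dots,r\}$ and then $n$ independent uniform spins. Let $V$ be the set of spins within distance $r$ of these centres. Draw $\tau$ from the law of $S_V$ under $\mu$, and put $\mu_\tau=\mu(\cdot\mid S_V=\tau)$.

The *exact cavity field* $x^*_{la}$ is the artanh of the mean of $S_l$ under $\mu_\tau$ with coupling $a$ deleted. We set it to zero if $l\in V$. Let $\pi_N$ be the empirical law of these fields, where $r=r_N\to\infty$ sufficiently slowly.

An initial law for BP may depend on the instance and on auxiliary randomness. Call it *macroscopic* if, when one uniformly chosen coupling is redrawn, the initial laws of the two instances can be coupled so that their Wasserstein distance tends to zero in probability. Every nonrandom law is macroscopic.

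**Theorem 2.** *For the model (1), along any sequence of sizes, the following are equivalent.*

*(i) Replica symmetry (10) holds.*

*(ii) BP started from some macroscopic law satisfies*

$$\lim_{t\to\infty}\limsup_{N\to\infty}\mathbb E\,\frac1M\sum_a\big(\gamma_a^t-\langle\sigma_a\rangle\big)^2=0.$$

*When they hold, the initial law in (ii) can be taken to be $\pi_N$. If $\pi_N$ converges in distribution along a subsequence to a possibly random law $\pi$, then almost surely $\pi$ is stationary and*

$$\Lambda(\pi)\le1\quad\text{or}\quad\pi=\delta_0. \tag{12}$$

*Along that subsequence, BP started from $\pi_N$ satisfies*

$$\lim_{N\to\infty}\mathbb E\,\frac1{NC}\sum_l\sum_{a\in\mathcal M(l)}(x^t_{la}-x^*_{la})^2=2\,\mathbb Ev_t(\pi), \tag{13}$$

*which tends to zero as $t\to\infty$. Finally, (11) implies (i), and under (11) the estimates $m_l^t$ converge to $\langle S_l\rangle$ in the sense of (ii).*

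In the RS phase, therefore, the histogram of the exact cavity fields is enough for BP to recover the fields edge by edge. The second alternative in (12) matters only for $K=2$ and $h\equiv0$. Indeed $\delta_0$ is stationary only at zero field, and $\Lambda(\delta_0)=0$ for $K\ge3$.

The proof expands $\Phi$ in the couplings. Replica symmetry says that the relevant terms involve $o(N)$ couplings, and subgraphs of that size are nearly forests. We show that $\Lambda>1$ would make these terms branch more than a forest allows. Orthogonal expansions in the disorder have been used for disorder chaos in diluted models [20], and our count of branch points is modelled on the argument of Burton and Keane [21].

Redrawing $\theta_b$ as $\theta_b'$ tilts $\mu$ by $\psi_b=(1+\theta_b'\sigma_b)/(1+\theta_b\sigma_b)$. This function is bounded above and away from zero, and it is affine in $\sigma_b$ with slope $(\theta_b'-\theta_b)/(1-\theta_b^2)$. For any observable $O$ and any $a\ne b$,

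$$\nabla_b\langle O\rangle=\frac{\operatorname{Cov}(O,\psi_b)}{\langle\psi_b\rangle},\qquad \nabla_a\nabla_b\Phi=\log\Big(1+\frac{\operatorname{Cov}(\psi_a,\psi_b)}{\langle\psi_a\rangle\langle\psi_b\rangle}\Big). \tag{14}$$

If $\Gamma$ is the covariance matrix of the $\sigma_a$, then for every event $\mathcal E$, Cauchy–Schwarz gives

$$\sum_a\operatorname{Cov}(\sigma_a,1_{\mathcal E})^2\le\|\Gamma\|_{\rm op}\le\Big(\sum_{a,b}\Gamma_{ab}^2\Big)^{1/2}. \tag{15}$$

The same inequality holds with the spins $S_l$ in place of the $\sigma_a$.

We first describe the local structure of the measure. A *pattern* $F$ is a finite bipartite forest in which every coupling has degree $K$ and every spin has degree $C$ or $1$. The spins of degree $1$ form its boundary $\partial F$.

A *random copy* of $F$ is obtained by sending one spin of each component to an independent uniform spin, and then following unused half-edges in uniformly random order. Given the graph, each node and each edge of the copy is uniformly distributed. For fixed $r$, with probability tending to one, the copy is injective and has no node within distance $r$ of the pinning centres. We work on this event.

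Let $\mu^F$ be the Gibbs measure with the couplings of the copy deleted, and $\mu^F_\tau$ its pinned version. We use the following symmetry of the uniform matching.

> *Switching.* Given the remaining graph, its disorder, $V$ and the set of boundary spins, the assignment of these spins to the leaves of $F$ is uniform.

This holds because permuting the boundary spins, each with its free half-edge, is a bijection between equally likely pairs of a matching and a copy. It does not change $V$.

Let $\Phi_F$ be the log partition function of the forest $F$ alone, with the external fields at interior spins and with prescribed fields $x_l$ on $\partial F$.

In the next lemma, $o(1)$ denotes a bounded quantity whose mean absolute value tends to zero as $N\to\infty$ and then $r\to\infty$. Only countably many such estimates are used in the proof of Theorem 2. We choose $r_N$ so slowly that all of them hold with $r=r_N$. Part (a) is a version of the Bethe state decomposition of [11], and we include a proof.

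**Lemma 2.** *Take a random copy of a fixed pattern $F$.*

*(a) On $\partial F$, the measure $\mu^F_\tau$ is within $o(1)$ in total variation of the product of its marginals. The fields $x_l$ of these marginals satisfy $x_l=x^*_{la}+o(1)$, where $a$ is the neighbour of $l$ in $F$.*

*(b) Assume (10). The laws of $S_V$ under $\mu$ and $\mu^F$ differ by $o(1)$ in total variation. If $\tau$ is drawn from $\mu^F$, then $\Phi=\Phi_F+\mathcal R+o(1)$, where neither $\mathcal R$ nor the boundary fields $x_l$ involve the couplings of $F$.*

*(c) Assume (10), and let $\pi_N$ converge in distribution to $\pi$. In the joint limit, given $\pi$, the boundary fields are i.i.d. with law $\pi$. The couplings and interior fields of $F$ have their original law and are independent of $\pi$ and the boundary fields. Almost surely $T\pi=\pi$.*

*Proof.* (a) Let $F_1,F_2$ be independent copies, with spin configurations $Y_1,Y_2$. Let $H_n$ be the mean conditional entropy of $Y_1$ under $\mu$, given the spins in $n$ random balls of radius $r$. If $F$ has $j$ components and $r$ is large, $Y_2$ is determined by the spins in $j$ further random balls. The mean conditional mutual information of $Y_1$ and $Y_2$ given $\tau$ is therefore at most

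$$\frac1r\sum_{n=1}^r(H_n-H_{n+j})\le\frac{j|F|\log2}{r}.$$

By Pinsker's inequality, $Y_1$ and $Y_2$ are independent under $\mu_\tau$ up to $o(1)$.

Deleting both copies multiplies $\mu$ by a function of $Y_1$ times a function of $Y_2$, each bounded above and below by constants depending only on $F$. This changes the law of $\tau$, and the distance from conditional independence, by bounded factors. So the same conditional independence holds under $\mu^{F_1\cup F_2}$, with $\tau$ drawn from that measure.

By switching, the two boundaries remain asymptotically independent after a boundary spin $l$ of $F_1$ is exchanged with one of $F_2$. Hence $S_l$ is asymptotically independent of the other boundary spins of $F_1$. As this holds for every $l$, the boundary of $F_1$ has a product law up to $o(1)$. Restoring $F_2$ changes that law by $o(1)$, by the independence of $Y_1$ and $Y_2$. The bounded density lets us return to the original law of $\tau$.

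The interior spins of $F$ are isolated under $\mu^F_\tau$. Restoring all couplings of $F$ except $a$ tilts only spins other than $l$, which gives $x_l=x^*_{la}+o(1)$.

(b) For fixed $r$, the vector $S_V$ takes boundedly many values. By (10), (14) and (15), redrawing a uniformly distributed coupling changes its law by $o(1)$.

Let $\theta,\theta'$ be two independent draws of the couplings of $F$. Each vertex of the box they span gives an instance with the original distribution. So the laws of $S_V$ at all vertices agree up to $o(1)$. For a value $s$ of $S_V$, let $p$ be its probability at the vertex $\theta$. The multi-affine function

$$\eta\longmapsto\mu^F\Big[(1_{\{S_V=s\}}-p)\prod_{a\in F}(1+\eta_a\sigma_a)\Big]$$

is then $o(1)$ at every vertex. On the event that all sides of the box have length at least $\delta$, it is $o(1)$ uniformly for $|\eta_a|\le\theta_*$.

For small $\delta>0$ this event has positive probability, and it is independent of $\mu^F$ and $V$. The oscillation of the law of $S_V$ over all such $\eta$ depends only on $\mu^F$, $V$ and the copy. It is therefore $o(1)$ unconditionally. Comparing $\eta=\theta$ with $\eta=0$ proves the first assertion.

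Put $\Psi=\prod_{a\in F}(1+\theta_a\sigma_a)$. Bayes' formula gives

$$\frac{\mu^F_\tau[\Psi]}{\mu^F[\Psi]}=\frac{\mu(S_V=\tau)}{\mu^F(S_V=\tau)}=1+o(1).$$

Up to terms that do not involve the couplings of $F$, $\log\mu^F[\Psi]$ equals $\Phi$. By (a), up to such terms, $\log\mu^F_\tau[\Psi]$ equals $\Phi_F+o(1)$. This proves (b).

(c) Enlarge $F$ to a pattern $F'$ by adding $q$ components, each consisting of one coupling and its spins. By (b) we may draw $\tau$ from $\mu^{F'}$. The boundary fields of $F'$ are then exchangeable, by switching. They are also independent of the couplings and interior fields of $F$.

Choose one leaf in each added component. Under the original law of $\tau$, the exact cavity fields at these leaves are independent samples from $\pi_N$. Use (a) and pass to a joint subsequential limit for all $q$. The boundary fields of $F$ become the first terms of an infinite exchangeable sequence, independent of the disorder in $F$, whose empirical law is $\pi$. De Finetti's theorem identifies the joint limit.

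Finally, take $F$ to consist of a spin $l$, its $C$ couplings and their other spins. By (a), $x^*_{la}$ is obtained from the boundary fields by (2), up to $o(1)$. In the limit its conditional law given $\pi$ is thus $T\pi$. It is also $\pi$, because the edge $(l,a)$ is uniform. ∎

Let $\mathbb T$ be the infinite tree with spin degree $C$ and coupling degree $K$, and let $\pi$ be stationary. For a connected pattern $F\subset\mathbb T$, take i.i.d. boundary fields with law $\pi$ and decompose $\Phi_F$ as a function of its couplings. For a nonempty set $U_0$ of couplings in $F$, define

$$W_\pi(U\cap F=U_0)=\mathbb E\,(\Phi_F)_{U_0}^2.$$

If $F\subset F'$, then $\Phi_{F'}$ equals $\Phi_F$ evaluated at the propagated boundary fields, plus a term that does not involve the couplings of $F$. The propagated fields are again i.i.d. with law $\pi$, so these definitions are consistent. By Kolmogorov's theorem they define a $\sigma$-finite measure $W_\pi$ on nonempty, possibly infinite, sets $U$ of couplings. It is invariant under the type-preserving automorphisms of $\mathbb T$.

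Cutting an edge $e$ writes $\Phi_F$ as a function of one side, plus a function of the other side, plus $\log(1+\tanh x\tanh u)$. Here $x$ and $u$ are the two messages across $e$. The last term is bounded, so uniformly in $\pi$,

$$W_\pi(U\text{ meets both sides of }e)\le A. \tag{16}$$

Say that $U$ *branches* at a node $v$ if $U$ is infinite in at least three components of $\mathbb T\setminus v$.

**Lemma 3.** *Assume (10), and let $\pi$ be a limit in distribution of $\pi_N$. Almost surely, $W_\pi$-almost every $U$ branches at no node.*

*Proof.* Given the finite graph and its external fields, decompose $\Phi$ as a function of the couplings, with weights $w_U$. Since $\nabla_a\Phi$ is bounded, (7), (10) and (14) give

$$\sum_{U\ni a}w_U\le A,\qquad \sum_Uw_U|U|\le AN,\qquad \mathbb E\sum_Uw_U|U|^2=o(N^2). \tag{17}$$

We use the standard sparsity of small subgraphs. For every $\epsilon\in(0,\frac12)$ there is $\eta>0$ such that, with probability tending to one, every set of $s\le\eta N$ edges touches at least $(1-\epsilon)s$ nodes. Indeed, choosing the nodes, their half-edges and the pairing bounds the expected number of exceptions of size $s$ by

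$$(AN/s)^{(1-\epsilon)s}A^s\,s!\,(NC-s)^{-s}\le\big(A'(s/N)^\epsilon\big)^s.$$

For small $\eta$, the sum over $1\le s\le\eta N$ tends to zero.

Put $\omega(0)=0$ and $\omega(d)=d-2$ for $d\ge1$. For an edge set $H$, the sum $\sum_v\omega(\deg_Hv)$ is twice the number of edges minus twice the number of nodes touched. On the sparsity event, every $H$ therefore satisfies

$$\sum_v\omega(\deg_Hv)\le2\epsilon|H|+\frac{2|H|^2}{\eta N}. \tag{18}$$

Fix $R<R'$. Let $H(U)$ consist of the edges $e$ such that, for each orientation of $e$, some nonbacktracking walk beginning with $e$ has length in $[R,R']$ and ends in $U$. Then $|H(U)|\le A_{R'}|U|$. Apply (18) to $H(U)$, multiply by $w_U$ and sum. By (17), the failure of sparsity contributes $o(N)$ to the expectation. Letting $N\to\infty$ and then $\epsilon\to0$, we obtain from (17) that

$$\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_v\sum_Uw_U\,\omega(\deg_{H(U)}v)\le0. \tag{19}$$

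The quantity $\omega(\deg_{H(U)}v)$ depends only on the part of $U$ in a fixed ball around $v$, and it vanishes when that part is empty. By (17), nodes whose ball is not a tree make a negligible contribution.

For a random copy $F$ and a nonempty set $U_0$ of its couplings, $\sum_{U\cap F=U_0}w_U$ is the squared norm of an orthogonal projection of $\Phi$. This projection acts only on the couplings of $F$ and annihilates functions that do not involve them. By Lemma 2(b) and (c), the expected squared norm converges to $\mathbb EW_\pi(U\cap F=U_0)$. Thus, for a spin $l$ and a coupling $a$ of $\mathbb T$, (19) becomes

$$\mathbb E\int\Big[\omega(\deg_{H(U)}l)+\frac CK\,\omega(\deg_{H(U)}a)\Big]\,dW_\pi(U)\le0. \tag{20}$$

Let $R'\to\infty$ and then $R\to\infty$. The set $H(U)$ converges edge by edge to the set $H_\infty(U)$ of edges with infinitely many elements of $U$ on each side. The integrand is bounded, and it vanishes unless $U$ meets both sides of an edge at $l$ or at $a$. By (16) and dominated convergence, (20) holds for $H_\infty(U)$.

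No node has degree one in $H_\infty(U)$. Indeed, if $U$ is infinite beyond an endpoint of an edge, it is infinite beyond one of the finitely many other edges at that endpoint. The integrand is therefore nonnegative, and so it vanishes almost everywhere. A node at which $U$ branches has degree at least three in $H_\infty(U)$. Invariance and a countable union over nodes finish the proof. ∎

**Lemma 4.** *If $\pi\ne\delta_0$ is stationary and $W_\pi$-almost every $U$ branches at no node, then $\Lambda(\pi)\le1$.*

*Proof.* Suppose $\Lambda>1$. Fix a coupling $o$, with incoming fields $x_1,\dots,x_K$, and consider the tree on which $x_1$ is computed. For a spin $j$ in its generation $t$, let $\mathcal E_j$ be the event that $o\in U$ and $U$ is infinite below $j$. If this held for three spins of that generation, $U$ would branch at their median. Hence

$$k^t\,W_\pi(\mathcal E_j)\le2\,W_\pi(o\in U)\le A. \tag{21}$$

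Let $B_R$ be the layer of couplings immediately below the spins that lie $R$ generations below $j$. Take a pattern containing $o$ and $B_R$. The only term of its log partition function that involves $\theta_o$ is $\log(1+\theta_op)$, where $p=\prod_{i=1}^K\tanh x_i$. Its mixed derivative in $\theta_o$ and $p$ is $(1+\theta_op)^{-2}\ge1/4$.

Since $\theta_o$ is nonconstant and $\pi\ne\delta_0$, formulas (7) and (4) give

$$W_\pi(o\in U,\ U\text{ meets }B_R)\ge c\,\mathbb E(\nabla_{B_R}x_1)^2\ge c\,\mathbb E\varepsilon_t^2\;v_R^Z.$$

Here the side information $Z$ at a spin just above $B_R$ consists of its external field and the fields of its children. Only its $C-1$ couplings are hidden, so $v_0^Z>0$. The constant $c$ is independent of $t$ and $R$.

By (9), $\inf_Rv_R^Z>0$. The event $\mathcal E_j$ says that $o\in U$ and $U$ meets infinitely many of the $B_R$. The reverse Fatou lemma, applied on the set $\{o\in U\}$ of finite measure, gives $W_\pi(\mathcal E_j)\ge c\,\mathbb E\varepsilon_t^2$. By (5) and (21), $\Lambda^t\le A$ for all $t$, which is a contradiction. ∎

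*Proof of Theorem 2.* Assume (i). Lemma 2(c) gives stationarity, and Lemmas 3 and 4 give (12).

Apply Lemma 2 to a pattern containing the tree of depth $t$ on which $x^t_{la}$ is computed. In the limit, given $\pi$, the fields $x^*_{la}$ and $x^t_{la}$ are copies of $X_t$ with common disorder and independent inputs. This proves (13). By Theorem 1 and $v_t(\delta_0)=0$, its right side decreases to zero. The possible distributions of $\pi$ form a compact set on which $\mathbb Ev_t(\pi)$ is continuous. By Dini's theorem the convergence is uniform on this set, so the error also tends to zero after taking $\limsup_N$ along the whole sequence.

By Lemma 2(a), the formulas (3) evaluated at the exact cavity fields give the means of $S_l$ and $\sigma_a$ under $\mu_\tau$, up to $o(1)$. By (15), $\mu_\tau[\sigma_a]=\langle\sigma_a\rangle+o(1)$ for uniform $a$. This proves the limit in (ii) for the initial law $\pi_N$.

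To see that $\pi_N$ is macroscopic, redraw a uniform coupling $b$. By Lemma 2(b), the two instances can be given the same $\tau$ with probability tending to one. Apply Lemma 2(a) to two separate couplings $a,b$. In each instance $x^*_{la}$ is within $o(1)$ of a field that does not involve $\theta_b$. So the two empirical laws are close, and (ii) holds.

Conversely, assume (ii), and let $a,b$ be independent uniform couplings. Given the instance, the mean of $(\theta_b'-\theta_b)^2$ is at least $\operatorname{Var}\theta$. Thus (14) gives

$$\chi_N\le A\,\mathbb E\big(\nabla_b\langle\sigma_a\rangle\big)^2.$$

Couple the initial fields of the two instances so that they differ by $o(1)$ in mean square. For fixed $t$, the coupling $b$ lies outside the computation of $\gamma_a^t$ with probability tending to one. So $\gamma_a^t$ changes by $o(1)$. By the triangle inequality, $\limsup_N\chi_N$ is at most a constant times the limiting error in (ii) at time $t$. Letting $t\to\infty$ proves (i).

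Finally, assume (11). The spin version of (15) gives $\mu_\tau[S_l]=\langle S_l\rangle+o(1)$ for uniform $l$. Lemma 2(a), which does not use (10), shows that the law of the spins at a uniform coupling $a$ under $\mu_\tau$ is close to one proportional to

$$(1+\theta_a\sigma_a)\exp\sum_{l\in\mathcal L(a)}x_lS_l,\qquad x\in[-L,L]^K.$$

The means of this exponential family determine $x$, by strict convexity of its log partition function. By compactness they do so uniformly continuously. Hence $\mu_\tau[\sigma_a]$ asymptotically does not depend on $\tau$. Lemma 2(a) also makes $\sigma_a$ and $\sigma_b$ asymptotically independent given $\tau$. The law of total covariance now gives (10). We showed above that $m_l^t$ approximates $\mu_\tau[S_l]$, so it approximates $\langle S_l\rangle$. ∎

If replica symmetry holds and $\pi_N$ converges to a nonrandom $\pi$, any initial law $\nu$ with $T^s\nu\to\pi$ can be used in (ii). For large $s$, both $x_{la}^{t+s}$ and $x^*_{la}$ are within $\sqrt{v_t}+o(1)$ of $\mathbb E[X_t\mid\text{disorder}]$ in $L^2$. Macroscopic convergence to the correct law thus implies microscopic convergence to the correct fields.

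We now apply Theorem 2 to the phase diagram of [1]. Let $K=2$, so that $k=C-1$. Let $\theta_a=\pm\theta$ with probabilities $(1\pm\rho)/2$, where $0<\theta<1$, and let the field $h$ be constant. In the notation of [1], $\theta=\tanh(\beta J/\sqrt C)$ and $\rho=J_0/(\sqrt CJ)$.

The two boundaries of the paramagnetic phase proposed in [1] are $k\rho\theta=1$ and $k\theta^2=1$. They meet at the multicritical point $\rho=\theta=k^{-1/2}$. The line $k\rho^2=1$ below this point is the classical candidate for the boundary between the ferromagnet and the spin glass [22]. Bifurcations of the tree recursion near the paramagnetic phase were analysed in [23]. The following statement concerns the Gibbs measure on the random graph, at every lower positive temperature.

**Corollary.** *Let $C\ge3$ and $k\rho_0^2\le1<k\theta_0^2$. For all $(\rho,\theta,h)$ in a neighbourhood of $(\rho_0,\theta_0,0)$,*

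$$\liminf_{N\to\infty}\chi_N>0.$$

We use two published results.

* On the $k$-ary tree, let the edge signs be i.i.d. with mean $\rho$, and let $\zeta_j$ be their product from the root to $j$. If $k\rho^2\le1$, the total variation distance between the laws of $(\zeta_j)$ and $(-\zeta_j)$ on generation $t$ tends to zero [24].
* The adjacency matrix of a uniformly random simple $C$-regular graph with independent unbiased signs has norm at most $2\sqrt k+o(1)$ with probability tending to one [25].

*Proof.* Let $\pi$ be stationary at $(\rho_0,\theta_0,0)$. By a gauge transformation, $X_t$ is a nonrandom odd function of the vector $(\zeta_jx_j)$ of signed inputs. By the first result above, $\pi$ is symmetric. Oddness then gives $\mathbb E[X_t\mid\text{disorder}]=0$, so $v_t=v_0$ for all $t$. If $\pi\ne\delta_0$, Theorem 1 gives $\Lambda(\pi)>1$. Also $\Lambda(\delta_0)=k\theta_0^2>1$.

Limits of stationary laws are stationary, and $\Lambda$ is continuous. By compactness, every stationary law has $\Lambda>1$ throughout a neighbourhood of $(\rho_0,\theta_0,0)$. If (10) holds along a subsequence at a point of this neighbourhood, Theorem 2 forces $\pi_N\to\delta_0$, and hence $h=0$. We exclude this by a spectral test of the kind used in [26].

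Let $(\mathsf B_\ell)_{lj}$ be the sum of the products of signs over nonbacktracking walks of $\ell$ couplings from $l$ to $j$. Put

$$\Xi=\max_{S\in\{\pm1\}^N}N^{-1}S^{\mathsf T}\mathsf B_\ell S.$$

If $\pi_N\to\delta_0$ and $h=0$, Lemma 2(a) shows that the correlation between the ends of a typical such walk is the product of its couplings, up to $o(1)$. Along the subsequence, therefore,

$$\liminf\mathbb E\,\Xi\ge Ck^{\ell-1}\theta^\ell\ge(k\theta)^\ell. \tag{22}$$

For $\ell\ge2$, the Chebyshev polynomials $P_\ell$ of the second kind give

$$\mathsf B_\ell=k^{\ell/2}\big(P_\ell-k^{-1}P_{\ell-2}\big)\big(\mathsf B_1/(2\sqrt k)\big).$$

Put $d_\ell=2(\ell+1)k^{\ell/2}$. The matching produces a simple graph with probability bounded below. So at $\rho=0$, the second result above gives $\Xi\le d_\ell+o(1)$ with probability bounded below. Changing one sign or switching two edges changes $\Xi$ by $O_\ell(1/N)$. Azuma's inequality then gives $\mathbb P_{\rho=0}(\Xi>d_\ell+1)\le e^{-cN}$ for large $N$.

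Now let $k\rho^2<1$. Since $\Xi$ is gauge invariant, we may apply a uniformly random gauge transformation to the signs. Given the graph, the density of the resulting law with respect to unbiased signs has second moment

$$2^{-N}\sum_S\prod_a(1+\rho^2\sigma_a)\le\exp\sum_{\text{cycles }\mathcal C}\rho^{2|\mathcal C|}.$$

The inequality holds because every even subgraph is an edge-disjoint union of cycles. There are at most $NCk^{j-1}$ cycles of length $j$, and for fixed $j$ their expected number is bounded. The right side is therefore $e^{o(N)}$ in probability. Cauchy–Schwarz gives $\limsup\mathbb E\,\Xi\le d_\ell+1$.

Coupling the signs shows that $\mathbb E\,\Xi$ is Lipschitz in $\rho$, uniformly in $N$. Thus $\limsup\mathbb E\,\Xi\le d_\ell+2$ near $\rho_0$, even when $k\rho_0^2=1$. Since $k\theta_0>\sqrt k$, we can fix $\ell$ with $(k\theta_0)^\ell>d_\ell+2$. After shrinking the neighbourhood, this contradicts (22). ∎

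In particular, below the multicritical temperature no replica symmetric ferromagnet reaches the line $k\rho^2=1$, and the symmetry breaking survives a small external field. The corollary does not decide whether the phase just beyond that line is magnetized.

In summary, for Ising spin glasses with bounded i.i.d. disorder and nonconstant couplings on random regular hypergraphs, replica symmetry is equivalent to the asymptotic exactness of BP from a macroscopic initial law. From a stationary law other than $\delta_0$, BP converges microscopically exactly when $\Lambda\le1$. Such a law cannot describe a replica symmetric equilibrium when $\Lambda>1$.

Several questions remain. We have not shown that $\Lambda\le1$ implies replica symmetry, and for $K\ge3$ discontinuous transitions are expected to prevent this. Theorem 2 does not identify the correct stationary law when there are several stable ones. We have excluded the unstable paramagnet allowed by (12) only in the setting of the corollary. It would also be interesting to extend Lemma 3 to phases with broken replica symmetry, where it should bear on the convergence of survey propagation.

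---

[1] Y. Kabashima, J. Phys. Soc. Jpn. **72**, 1645 (2003); arXiv:cond-mat/0211500.

[2] J. R. L. de Almeida and D. J. Thouless, J. Phys. A **11**, 983 (1978).

[3] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[4] W.-K. Chen and S. Tang, Commun. Math. Phys. **386**, 1209 (2021).

[5] F. L. Toninelli, Europhys. Lett. **60**, 764 (2002).

[6] P. Lopatto, arXiv:2604.11921.

[7] F. Guerra and F. L. Toninelli, J. Stat. Phys. **115**, 531 (2004).

[8] A. Coja-Oghlan, C. Efthymiou, N. Jaafari, M. Kang and T. Kapetanopoulos, Commun. Math. Phys. **359**, 603 (2018).

[9] Z. Chen, C. Wang and X. Zhang, arXiv:2610.40510.

[10] A. Coja-Oghlan and W. Perkins, Ann. Inst. H. Poincaré D **5**, 211 (2018).

[11] A. Coja-Oghlan and W. Perkins, Commun. Math. Phys. **366**, 173 (2019); arXiv:1709.03827.

[12] T. Richardson and R. Urbanke, IEEE Trans. Inf. Theory **47**, 599 (2001).

[13] A. Pagnani, G. Parisi and M. Ratiéville, Phys. Rev. E **68**, 046706 (2003).

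[14] O. Rivoire, G. Biroli, O. C. Martin and M. Mézard, Eur. Phys. J. B **37**, 55 (2004).

[15] D. J. Thouless, Phys. Rev. Lett. **56**, 1082 (1986).

[16] D. Aldous and A. Bandyopadhyay, Ann. Appl. Probab. **15**, 1047 (2005).

[17] J. Warren, *Dynamics and endogeny for recursive processes on trees*, preprint (2005).

[18] B. Efron and C. Stein, Ann. Statist. **9**, 586 (1981).

[19] A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008).

[20] W.-K. Chen, H. Kim and A. Sen, *Disorder chaos in short-range, diluted, and Lévy spin glasses*, preprint (2024).

[21] R. M. Burton and M. Keane, Commun. Math. Phys. **121**, 501 (1989).

[22] H. Nishimori, *Statistical Physics of Spin Glasses and Information Processing* (Oxford University Press, 2001).

[23] J. M. Carlson, J. T. Chayes, L. Chayes, J. P. Sethna and D. J. Thouless, J. Stat. Phys. **61**, 987 (1990).

[24] P. M. Bleher, J. Ruiz and V. A. Zagrebnov, J. Stat. Phys. **79**, 473 (1995).

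[25] S. Mohanty, R. O'Donnell and P. Paredes, *Explicit near-Ramanujan graphs of every degree*, Proc. STOC 2020; arXiv:1909.06988.

[26] J. Banks, S. Mohanty and P. Raghavendra, *Local statistics, semidefinite programming, and community detection*, Proc. SODA 2021.
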